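\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,palatino,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the log-concavity of smoothed Lorentzian sums\\ and the probability of exceeding the mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a random vector whose generating polynomial is Lorentzian of degree $k\ge2$, for example the indicator of a uniformly random basis of a matroid of rank $k$. Let $W=\sum_iX_iw_i$, where the $w_i$ lie in the unit ball of $\bbR^d$, and let $Z$ be an independent standard Gaussian vector. We prove that
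\[
W+\sqrt2\,k^{1/4}Z
\]
has a log-concave density. Over the class of Lorentzian vectors, the exponent $1/4$ is optimal for every $d\ge2$. We deduce a discrete Gr\"unbaum inequality that does not depend on the number of coordinates: if the weights are numbers in $[0,1]$ and $\sigma^2=\Var(W)>0$, then $\Prb(W>\Exp(W))\ge 1/e-k^{1/4}/\sigma$. When $\sigma^2\ge400k^{5/6}$ the error term can be dropped, and the constant $1/e$ is then optimal, even for matroids.
\end{abstract}

\section{Introduction}

Two classical theorems explain why a linear function of a log-concave random vector is likely to exceed its mean. By Pr\'ekopa's theorem~\cite{Prekopa}, such a function is itself log-concave. By Gr\"unbaum's inequality~\cite{Grunbaum} (see~\cite[Lemma~5.4]{LV}), a real random variable with a log-concave density exceeds its mean with probability at least $1/e$. Neither statement involves the dimension.

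Both fail on the integer lattice. Let $X\in\bbZ^n$ be the all-ones vector with probability $\veps$, and the zero vector otherwise. Its mass function is the restriction to $\bbZ^n$ of a log-concave function. Yet the sum of its coordinates has only two atoms, at distance $n$, and exceeds its mean with probability $\veps$, however large its variance is.

We show that versions of both theorems hold for Lorentzian random vectors. This class contains the multivariate hypergeometric distribution and the uniform distribution on the bases of any matroid. For a vector of rank $k$, discreteness can obstruct log-concavity only up to the scale $k^{1/4}$, while the fluctuations can be as large as $k^{1/2}$.

\subsection{Notation and definitions}

We write $[n]=\{1,\dots,n\}$, $e_i$ for the coordinate vectors, $\one$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. For $\alpha\in\bbZ_{\ge0}^n$, put $|\alpha|=\sum_i\alpha_i$ and $\alpha!=\prod_i\alpha_i!$, and let $\Delta(n,k)=\{\alpha\in\bbZ_{\ge0}^n:|\alpha|=k\}$. Inequalities between vectors are coordinatewise. The letter $Z$ denotes a standard Gaussian vector that is independent of everything else.

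A set $J\subseteq\Delta(n,k)$ is \emph{M-convex} if, whenever $\alpha,\beta\in J$ and $\alpha_i>\beta_i$, there is an index $j$ with $\alpha_j<\beta_j$ and $\alpha-e_i+e_j\in J$. Let $k\ge2$. A function $c:\Delta(n,k)\to[0,\infty)$ is a \emph{Lorentzian array} if its support is M-convex and each matrix
\[
\bigl(c(\gamma+e_i+e_j)\bigr)_{i,j\in[n]}\,,\qquad\gamma\in\Delta(n,k-2)\,,
\]
has at most one positive eigenvalue. The polynomial $\sum_\alpha c(\alpha)z^\alpha/\alpha!$ is then called \emph{Lorentzian}~\cite{BH}. To verify the eigenvalue condition, it suffices to find a hyperplane on which the associated quadratic form is non-positive.

A random vector $X\in\Delta(n,k)$ is \emph{Lorentzian of rank $k$} if its generating polynomial $\Exp(z^X)$ is Lorentzian, that is, if $\alpha\mapsto\alpha!\,\Prb(X=\alpha)$ is a Lorentzian array. Such distributions are also called strongly log-concave. Examples are multinomial and multivariate hypergeometric vectors, and the indicator of a uniformly random basis of a matroid of rank $k$; see~\cite{AOV,BH}. Given \emph{weights} $w_1,\dots,w_n\in\bbR^d$, we write
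\[
W=\sum_{i=1}^nX_iw_i\,.
\]

\subsection{Related work and main results}

In one dimension there are good discrete substitutes for Gr\"unbaum's inequality. Alqasem, Aravinda, Marsiglietti and Melbourne~\cite{AAMM} proved that a log-concave integer-valued variable $Y$ satisfies $\Prb(Y>\Exp(Y)-1)\ge1/e$. Ai, Karagiannis, Ku\v{z}elka and Pelekis~\cite{AKKP}, whose paper is our starting point, removed the shift. They obtained sharp lower bounds on $\Prb(Y>\Exp(Y))$ from an increasing failure rate and a comparison of two adjacent masses, and applied them to the hypergeometric distribution.

These results apply to a Lorentzian sum whose weights are $0$ or $1$, because $W$ then has a log-concave mass function. This fact is due to Stanley~\cite{Stanley} for regular matroids, and follows in general from~\cite{BH}. It already fails for the weights $0,1,2$.

The usual tools do not fill the gap. Normal approximation is available for strongly Rayleigh vectors (see~\cite{MS}), but the weight of a random basis can be asymptotically exponential, as we shall see in Section~\ref{sec:grunbaum}. The concentration inequality of Cryan, Guo and Mousa~\cite{CGM} covers all matroids, but it operates at the scale $\sqrt k$, and yields a constant lower bound on $\Prb(W>\Exp(W))$ only when the variance has order $k$. For general lattice distributions with a log-concave extension, log-concavity does not pass to marginals, and the estimates on half-space depth depend on the dimension; see~\cite{BP,Pafis}.

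Our first result is a discrete counterpart of Pr\'ekopa's theorem.

\begin{theorem}\label{thm:prekopa}
Let $X$ be Lorentzian of rank $k\ge2$, and let $w_1,\dots,w_n\in\bbR^d$ have norm at most one. Let $L\ge1$ satisfy one of the following conditions:
\begin{enumerate}
\item[(i)] $L=k$;
\item[(ii)] $X_i\in\{0,1\}$ whenever $w_i\ne0$, and $L$ is at least the largest eigenvalue of the matrix $(\ip{w_i}{w_j}^2)_{i,j\in[n]}$.
\end{enumerate}
Then, for every $s\ge2\sqrt L$, the density $f$ of $W+\sqrt s\,Z$ is log-concave. More precisely,
\[
\nabla^2\log f\,\preceq\,-\frac{1}{s+14k}\,I_d\qquad\text{on }\bbR^d\,.
\]
\end{theorem}

Case (i) involves neither $n$ nor $d$, and makes no assumption on the marginals of $X$ or on the arithmetic of the weights. For a matroid it says that the smoothed weight enumerator
\[
y\,\longmapsto\sum_{B\text{ a basis}}\exp\Bigl(-\frac{\|y-\sum_{i\in B}w_i\|^2}{4\sqrt k}\Bigr)
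\]
is log-concave on all of $\bbR^d$, including the far tails.

One might expect that bounded or logarithmic noise would be enough to hide the lattice. For Lorentzian vectors this is false.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that each of the following holds for infinitely many $k$.
\begin{enumerate}
\item[(a)] There are a Lorentzian vector of rank $k$ and weights in the unit ball of $\bbR^2$ such that $W+\sqrt s\,Z$ is not log-concave for any $0<s\le c\,k^{1/2}$.
\item[(b)] There are a Lorentzian vector of rank $k$ and weights in $[0,1]$ such that $W+\sqrt s\,Z$ is not log-concave for any $0<s\le c\,k^{1/3}$.
\end{enumerate}
\end{theorem}

Thus the noise level $k^{1/4}$ in Theorem~\ref{thm:prekopa}(i) has the optimal order in every dimension $d\ge2$. For $d=1$ the optimal exponent lies between $1/6$ and $1/4$, and we do not determine it. The examples are not uniform distributions on bases, so less noise may suffice for those.

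\subsection{The probability of exceeding the mean}

If the weights are real and the variance is much larger than $\sqrt k$, the noise is negligible. This gives a bound of Berry--Esseen type, with a log-concave law in place of the normal one, and a Gr\"unbaum inequality for $W$ itself.

\begin{theorem}\label{thm:grunbaum}
Let $X$ be Lorentzian of rank $k\ge2$, let $w_1,\dots,w_n\in[0,1]$, and suppose that $\sigma^2=\Var(W)>0$. There is a log-concave random variable $Y$ with $\Exp(Y)=\Exp(W)$ such that
\begin{equation}\label{eq:kolmogorov}
\sup_{x\in\bbR}\bigl|\Prb(W>x)-\Prb(Y>x)\bigr|\,\le\,\frac{k^{1/4}}{\sigma}\,.
\end{equation}
Moreover,
\begin{equation}\label{eq:grunbaum}
\Prb\bigl(W>\Exp(W)\bigr)\,\ge\,\frac1e-\frac{k^{1/4}}{\sigma}+\frac{\sigma^2}{8000\,k}\,.
\end{equation}
In particular:
\begin{enumerate}
\item If $\sigma^2\ge72\,k^{1/2}$, then $\Prb(W>\Exp(W))\ge1/4$.
\item If $\sigma^2\ge400\,k^{5/6}$, then $\Prb(W>\Exp(W))\ge1/e$.
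\end{enumerate}
The constant $1/e$ in the second assertion is best possible, even for uniformly random bases of matroids.
\end{theorem}

For comparison, the binomial distribution shows that $\sigma^2$ can equal $k/4$. We have not optimized the constants $72$ and $400$. The theorem is meant for large $k$, and does not replace the small-variance bounds of~\cite{AKKP}.

The main external tool is a theorem of Ross, S\"uss and Wannerer~\cite{RSW} on differential operators that preserve Lorentzian polynomials. We apply it to a Gaussian kernel divided by $\alpha!$. The Gaussian kernel alone violates the required eigenvalue condition, by an amount of order $s^{-2}$. The factorial contributes a negative diagonal term of order $1/k$, which absorbs the violation once $s$ has order $\sqrt k$. In a related spirit, Guo, Spielman and Zhang~\cite{GSZ} recently used Lorentzian matrices built from vectors of norm at most one to obtain subgaussian signings from an Ising model.

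\subsection{Organization}

Section~\ref{sec:prekopa} proves a variance inequality for quadratic tilts of a Lorentzian distribution and derives Theorem~\ref{thm:prekopa} from it. Section~\ref{sec:lower} constructs the examples of Theorem~\ref{thm:lower}, and Section~\ref{sec:grunbaum} proves Theorem~\ref{thm:grunbaum}. Section~\ref{sec:applications} gives applications to random subsets, to a Brunn--Minkowski inequality, and to rounding in matroid base polytopes.

\section{Proof of Theorem~\ref{thm:prekopa}}\label{sec:prekopa}

We use the facts that monomials are Lorentzian and that products of Lorentzian polynomials are Lorentzian~\cite{BH}, together with the following result.

\begin{theorem}[{Ross, S\"uss and Wannerer~\cite[Theorem~4.4]{RSW}}]\label{thm:RSW}
Let $\kappa\in\bbZ_{\ge0}^N$, and let $g:\bbZ^N\to[0,\infty)$ be supported on $\{\alpha\in\Delta(N,\ell):\alpha\le\kappa\}$. If $\gamma\mapsto g(\kappa-\gamma)$ is a Lorentzian array, then the operator $g(\partial)=\sum_\alpha g(\alpha)\partial^\alpha$ maps every Lorentzian polynomial in $N$ variables to a Lorentzian polynomial (possibly zero).
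\end{theorem}

Let $X$ be Lorentzian of rank $k$, and let $m=(m_1,\dots,m_n)$ be a vector of positive integers with $X\le m$ almost surely. We adjoin two auxiliary indices $a$ and $b$, and put $I=[n]\cup\{a,b\}$.

\begin{lemma}\label{lem:variance}
Let $K$ be a real symmetric matrix indexed by $I$ whose row $a$ is zero, and set $H_{ij}=e^{-K_{ij}}$. Suppose that
\begin{equation}\label{eq:hypothesis}
\sum_{i,j\in I}H_{ij}x_ix_j-\sum_{i\in[n]}H_{ii}\beta_i\xi_i^2\,\le\,0
\end{equation}
whenever $\beta\in\bbZ_{\ge0}^n$, $\xi\in\bbR^n$ and $x\in\bbR^I$ satisfy
\[
\beta\le m\,,\qquad|\beta|\le k+4\,,\qquad x_i=\beta_i\xi_i\ \text{ for }i\in[n]\,,\qquad\sum_{i\in I}x_i=0\,.
\]
For $\theta\in\bbR^n$, let $\nu_\theta$ be the probability distribution
\[
\nu_\theta(\alpha)\,\propto\,\Prb(X=\alpha)\exp\Bigl(\ip{\theta}{\alpha}-\frac12\sum_{i,j\in[n]}K_{ij}\alpha_i\alpha_j\Bigr)\,.
\]
Then $U=\sum_{i\in[n]}K_{bi}X_i$ satisfies $\Var_{\nu_\theta}(U)\le e^{K_{bb}}-1$.
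\end{lemma}

\begin{proof}
Put $\kappa=(m_1,\dots,m_n,2,2)$. For $\alpha\in\bbZ^I$ with $0\le\alpha\le\kappa$ and $|\alpha|=k+2$, define
\[
g(\alpha)=\frac{1}{\alpha_1!\cdots\alpha_n!}\exp\Bigl(\sum_{i\in[n]}\theta_i\alpha_i-\frac12(\alpha-e_b)^{\top}K(\alpha-e_b)\Bigr)\,,
\]
and let $g$ vanish elsewhere. We claim that $\gamma\mapsto g(\kappa-\gamma)$ is a Lorentzian array.

Its support consists of the integer points of a box that have a given coordinate sum, so it is M-convex. The matrices to be examined are $(g(\beta-e_i-e_j))_{i,j\in I}$, where $\beta\le\kappa$ has coordinate sum $k+4$. If $\beta$ has a negative coordinate, the matrix is zero, so assume that $\beta\ge0$. Put $\beta'_i=\beta_i$ for $i\in[n]$, and $\beta_i'=\min\{\beta_i,1\}$ for $i\in\{a,b\}$. Expanding the exponent gives
\[
g(\beta-e_i-e_j)=\lambda_i\lambda_jH_{ij}N_{ij}\,,
\]
where the $\lambda_i$ are positive numbers depending on $\beta$, and
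\[
N_{ij}=\beta_i'\beta_j'\quad(i\ne j)\,,\qquad N_{ii}=\beta_i^2-\beta_i\quad(i\in[n])\,,\qquad N_{ii}=\one_{\{\beta_i=2\}}\le(\beta_i')^2\quad(i\in\{a,b\})\,.
\]
For $\xi\in\bbR^I$, set $x_i=\beta_i'\xi_i$. Then $\sum_{i,j}H_{ij}N_{ij}\xi_i\xi_j$ is at most the left-hand side of~\eqref{eq:hypothesis}. It is therefore non-positive on the hyperplane $\sum_i\beta_i'\xi_i=0$. The factors $\lambda_i$ do not change the signature, and the claim follows.

The polynomial $F=\frac14z_a^2z_b^2\,\Exp(z^X)$ is Lorentzian of degree $k+4$. By Theorem~\ref{thm:RSW}, $Q=g(\partial)F$ is a Lorentzian quadratic form. Let $T$ be the normalizing constant of $\nu_\theta$. Since row $a$ of $K$ vanishes, summing over $\alpha\in\Delta(n,k)$ gives
\begin{align*}
\partial_a\partial_bQ&=\sum_\alpha g(\alpha+e_a+e_b)\,\alpha!\,\Prb(X=\alpha)=T\,,\\
\partial_a^2Q&=\sum_\alpha g(\alpha+2e_b)\,\alpha!\,\Prb(X=\alpha)=T\,e^{-K_{bb}/2}\,\Exp_{\nu_\theta}(e^{-U})\,,\\
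\partial_b^2Q&=\sum_\alpha g(\alpha+2e_a)\,\alpha!\,\Prb(X=\alpha)=T\,e^{-K_{bb}/2}\,\Exp_{\nu_\theta}(e^{U})\,.
\end{align*}
These numbers form a $2\times2$ principal submatrix of the Hessian of $Q$. It has positive diagonal and at most one positive eigenvalue, so its determinant is non-positive. If $U'$ is an independent copy of $U$ under $\nu_\theta$, we conclude that
\[
e^{K_{bb}}\,\ge\,\Exp_{\nu_\theta}(e^U)\,\Exp_{\nu_\theta}(e^{-U})=\Exp\bigl(\cosh(U-U')\bigr)\,\ge\,1+\Var_{\nu_\theta}(U)\,.\qedhere
\]
\end{proof}

We now prove Theorem~\ref{thm:prekopa}. In case (i), take $m_i=k$ for all $i$. In case (ii), take $m_i=1$ if $w_i\ne0$, and $m_i=k$ otherwise. Put $t=1/s\le1/2$. Fix a unit vector $v\in\bbR^d$ and a number $0<\delta<1/(s+14k)$. For $0<\veps<1$, set $w_a=0$ and $w_b=\veps v$, and define
\[
K_{ij}=t\ip{w_i}{w_j}\quad\text{for }(i,j)\ne(b,b)\,,\qquad K_{bb}=(t-\delta)\veps^2\,.
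\]
We show that~\eqref{eq:hypothesis} holds when $\veps$ is small.

Let $\beta,\xi,x$ be as in Lemma~\ref{lem:variance}, and put
\[
D=\Bigl(\sum_{i\in[n]}\beta_i\xi_i^2\Bigr)^{1/2}\,,\qquad B=\Bigl\|\sum_{i\in I}x_iw_i\Bigr\|\,.
\]
Since $|\beta|\le k+4\le3k$, the Cauchy--Schwarz inequality gives $\sum_{i\in[n]}|x_i|\le\sqrt{3k}\,D$. Hence
\begin{equation}\label{eq:xb}
\veps|x_b|\,\le\,B+\sqrt{3k}\,D\,.
\end{equation}
We also have
\begin{equation}\label{eq:tensor}
\Bigl\|\sum_{i\in[n]}x_iw_i^{\otimes r}\Bigr\|\,\le\,\sqrt{3L}\,D\qquad\text{for all }r\ge2\,.
\end{equation}
In case (i) this is the triangle inequality. In case (ii), the matrices $LI_n-(\ip{w_i}{w_j}^2)$ and $(\ip{w_i}{w_j}^{r-2})$ are positive semidefinite, and so is their entrywise product, by the Schur product theorem. Thus $(\ip{w_i}{w_j}^r)\preceq LI_n$. The square of the left-hand side of~\eqref{eq:tensor} is therefore at most $L\sum_{i\in[n]:\,w_i\ne0}x_i^2\le LD^2$, since $\beta_i\le1$ for these indices.

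Next, expand
\[
\sum_{i,j\in I}e^{-t\ip{w_i}{w_j}}x_ix_j=\sum_{r\ge0}\frac{(-t)^r}{r!}\Bigl\|\sum_{i\in I}x_iw_i^{\otimes r}\Bigr\|^2\,.
\]
The term $r=0$ vanishes, the term $r=1$ equals $-tB^2$, and the other odd terms are non-positive. We bound the even terms using~\eqref{eq:xb} and~\eqref{eq:tensor}. Moreover, $H_{ii}\ge e^{-t}$ for $i\in[n]$, and $H_{bb}\le e^{-t\veps^2}+\delta\veps^2$ because $\delta<t$. So the left-hand side of~\eqref{eq:hypothesis} is at most
\[
q_\veps(B,D)=-tB^2+\delta\bigl(B+\sqrt{3k}\,D\bigr)^2+(\cosh t-1)\Bigl(\sqrt{3L}\,D+\veps\bigl(B+\sqrt{3k}\,D\bigr)\Bigr)^2-e^{-t}D^2\,.
\]
This is a quadratic form in two variables whose coefficients do not depend on $\beta$, $\xi$ or $x$. It therefore suffices to show that $q_0$ is negative definite.

Since $t\le1/2$, we have $e^t-1\le1.3\,t$. Together with $Lt^2\le1/4$, this gives
\[
e^{-t}-3L(\cosh t-1)=e^{-t}\Bigl(1-\frac{3L}{2}(e^t-1)^2\Bigr)\,\ge\,e^{-1/2}\Bigl(1-\frac{3\cdot1.69}{8}\Bigr)\,>\,\frac3{14}\,.
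\]
By the Cauchy--Schwarz inequality, $(B+\sqrt{3k}\,D)^2\le(s+14k)(tB^2+\frac3{14}D^2)$. Consequently,
\[
q_0(B,D)\,\le\,-\bigl(1-\delta(s+14k)\bigr)\Bigl(tB^2+\frac3{14}D^2\Bigr)\,,
\]
and $q_0$ is negative definite.

Thus Lemma~\ref{lem:variance} applies for all small $\veps$, with $U=t\veps\ip{v}{W}$. The distribution $\nu_\theta$ does not depend on $\veps$. Dividing by $\veps^2$ and letting $\veps\to0$, we obtain
\[
t^2\,\Var_{\nu_\theta}\bigl(\ip vW\bigr)\,\le\,t-\delta\qquad\text{for every }\theta\in\bbR^n\,.
\]
Finally, $f(y)$ is proportional to $\Exp(e^{-t\|W-y\|^2/2})$. Differentiating twice in the direction $v$, and taking $\theta_i=t\ip y{w_i}$, we find that
\[
\partial_v^2\log f(y)=t^2\,\Var_{\nu_\theta}\bigl(\ip vW\bigr)-t\,\le\,-\delta\,.
\]
Letting $\delta$ increase to $1/(s+14k)$ proves Theorem~\ref{thm:prekopa}.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

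Convolution with a Gaussian density preserves log-concavity. In each part it is therefore enough to exhibit one value of $s$, of the stated order, for which log-concavity fails.

\medskip\noindent\emph{Part (a).}
The example is a planar random walk stopped at a uniformly distributed time. Let $M\ge2$ be an integer. For $y=(y_0,\dots,y_4)\in\Delta(5,M)$, put
\[
g(y)=\frac{(y_1+\dots+y_4)!}{y_1!\cdots y_4!}\;4^{-(y_1+\dots+y_4)}\,,
\]
and let $g$ vanish elsewhere. Set $\kappa=2M^2$ and $k=5\kappa-M$, and define $X\in\Delta(5,k)$ by
\[
\Prb(X=\alpha)\,\propto\,g(\kappa\one-\alpha)/\alpha!\,.
\]

We check that $X$ is Lorentzian. Its support $\kappa\one-\Delta(5,M)$ is M-convex. The non-zero matrices to be examined are $(g(\beta-e_i-e_j))$ with $\beta\in\Delta(5,M+2)$. Put $N=\beta_1+\dots+\beta_4$ and $\bar\xi=\frac4N\sum_{i=1}^4\beta_i\xi_i$, with $\bar\xi=0$ if $N=0$. Up to a positive factor, the associated quadratic form is
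\[
\one_{\{\beta_0\ge2\}}\,\xi_0^2+2\cdot\one_{\{\beta_0\ge1\}}\,\xi_0\bar\xi+\frac{N^2\bar\xi^{\,2}-16\sum_{i=1}^4\beta_i\xi_i^2}{N(N-1)}\,,
\]
where the last term is absent if $N\le1$. By the Cauchy--Schwarz inequality, the last term is at most $\bar\xi^{\,2}$. So the form is at most $(\one_{\{\beta_0\ge1\}}\xi_0+\bar\xi)^2$, and it is non-positive on a hyperplane.

Let $w_0=0$, and let $w_1,\dots,w_4$ be the vectors $(\pm1,0)$ and $(0,\pm1)$. Let $S$ be the position of a simple random walk on $\bbZ^2$ at an independent time that is uniform on $\{0,\dots,M\}$. Then $S$ is symmetric, and it has the law of $\sum_iy_iw_i$ when $y$ is drawn with probability proportional to $g(y)$. On the other hand, $W=-\sum_iy_iw_i$ when $X=\kappa\one-y$, and
\[
\Prb(X=\kappa\one-y)\,\propto\,g(y)\cdot\kappa^{-M}\prod_{i=0}^4\frac{\kappa!}{(\kappa-y_i)!}\,.
\]
The factor multiplying $g(y)$ lies between $(1-M/\kappa)^M\ge1/2$ and $1$. Hence, if $W+\sqrt s\,Z$ is log-concave, the density $f_0$ of $S+\sqrt s\,Z$ must satisfy
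\begin{equation}\label{eq:four}
f_0(0)\,f_0(2x)\,\le\,4f_0(x)^2\qquad\text{for all }x\in\bbR^2\,.
\end{equation}

Take $s=\veps M$, with $\veps>0$ fixed. By the central limit theorem, as $M\to\infty$,
\[
Mf_0\bigl(\sqrt M\,x\bigr)\,\longrightarrow\,h_\veps(x)=\int_0^1\frac{1}{\pi(u+2\veps)}\exp\Bigl(-\frac{\|x\|^2}{u+2\veps}\Bigr)\,du\,.
\]
As $\veps\to0$, we have $h_\veps(0)\to\infty$, whereas $h_\veps(x)$ has a finite positive limit for each $x\ne0$. So for some fixed $\veps$, inequality~\eqref{eq:four} fails for all large $M$. Since $s=\veps M\ge\veps\sqrt{k/10}$, part (a) follows.

\medskip\noindent\emph{Part (b).}
Let $N\ge6$ and $A\ge1$ be integers, and put $\kappa=AN^6$ and $k=4\kappa$. For $i=0,\dots,3$, let $u_i=i/N$. For $x\in\bbZ^4$, define
\[
P_r(x)=\sum_{i=0}^3x_iu_i^r\,,\qquad\varphi(x)=\sum_{p=\pm1}\exp\Bigl(\sum_{r\ge1}\frac{p^rP_r(x)-P_r(x)^2/2}{r}\Bigr)\,.
\]
Define $X\in\Delta(4,k)$ by $\Prb(X=\alpha)\propto\varphi(\alpha-\kappa\one)/\alpha!$. Its support is all of $\Delta(4,k)$. Using $\sum_{r\ge1}z^r/r=-\log(1-z)$, we find positive numbers $\lambda_i$ and $\pi_p$, depending on $x$, such that
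\[
\frac{\varphi(x+e_i+e_j)}{\lambda_i\lambda_j}=\sum_{p=\pm1}\pi_p\,\frac{1-u_iu_j}{(1-pu_i)(1-pu_j)}=\sum_{p=\pm1}\pi_p\Bigl(\frac1{1-pu_i}+\frac1{1-pu_j}-1\Bigr)\,.
\]
The quadratic form of the last matrix vanishes on the hyperplane $\sum_i\xi_i=0$. Hence $X$ is Lorentzian.

Write $x=X-\kappa\one$ and $y=(P_1(x),P_2(x),P_3(x))$. We determine the limit law of $y$ as $A$ and $N$ both tend to infinity. Below, $C$ denotes absolute constants. Since $\sum_ix_i=0$ and the matrix $(i^r)_{i,r\in[3]}$ is invertible, $y$ determines $x$, and $\|x\|\le CN^3\|y\|$. The values of $y$ lie in the lattice generated by the three vectors $(u_i,u_i^2,u_i^3)$, $i\in[3]$, whose lengths tend to zero. Furthermore,
\[
\sum_{r\ge4}|P_r(x)|\,\le\,\frac{C\|y\|}{N}\,,\qquad\frac{\|x\|^2}{\kappa}\,\le\,\frac{C\|y\|^2}{A}\,.
\]
By the first bound, the terms with $r\ge4$ multiply each summand of $\varphi$ by a factor that is at most $e^{C\|y\|/N}$ and tends to $1$ uniformly for bounded $y$. The factor $(\kappa!)^4/\alpha!$ is at most $1$, and by the second bound it also tends to $1$ uniformly for bounded $y$. We thus have Riemann sums with a Gaussian majorant, and the law of $y$ converges to the density proportional to
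\[
\sum_{p=\pm1}\exp\Bigl(-\sum_{r=1}^3\frac{(y_r-p^r)^2}{2r}\Bigr)\,.
\]

Now take $w_i=\frac N4(u_i+u_i^3/3)\in[0,1]$ and $s=N^2/144$. Then
\[
\frac4N\Bigl(W+\sqrt s\,Z-\kappa\sum_iw_i\Bigr)=y_1+\frac{y_3}3+\frac Z3\,.
\]
The density of this variable converges pointwise to the equal mixture of the normal densities with means $\pm4/3$ and variance $13/9$. The logarithm of the limit has second derivative $-\frac9{13}+(\frac{12}{13})^2>0$ at the origin. Since pointwise limits preserve log-concavity, there is a fixed $A$ such that $W+\sqrt s\,Z$ is not log-concave for all large $N$. As $s=(k/4A)^{1/3}/144$, part (b) follows.

\section{Proof of Theorem~\ref{thm:grunbaum}}\label{sec:grunbaum}

Put $\mu=\Exp(W)$, $s=\sqrt k/2$ and $Y=W+\sqrt s\,Z$, and let $f=e^{-V}$ be the density of $Y$. Theorem~\ref{thm:prekopa}(i), applied to the weights $2w_i-1$, concerns the variable $2Y-k$. After rescaling, it gives
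\[
V''\,\ge\,\frac{4}{2\sqrt k+14k}\,\ge\,\lambda\,,\qquad\text{where }\lambda=\frac1{4k}\,.
\]
We use two standard facts about a log-concave density on the line. Its maximum is at most the reciprocal of its standard deviation~\cite[Lemma~5.5]{LV}, and at most $e$ times its value at the mean~\cite{Fradelizi}. Since $\Var(Y)\ge\sigma^2$, they give
\begin{equation}\label{eq:sup}
\max f\,\le\,1/\sigma\qquad\text{and}\qquad\max f\,\le\,e\,f(\mu)\,.
\end{equation}

We first remove the noise. Given $W$, the conditional probability that exactly one of $W$ and $Y$ exceeds $x$ is $\Prb(\sqrt s\,Z>|W-x|\mid W)\le\frac12e^{-(W-x)^2/2s}$. Hence
\begin{equation}\label{eq:unsmooth}
\bigl|\Prb(W>x)-\Prb(Y>x)\bigr|\,\le\,\frac12\sqrt{2\pi s}\,f(x)\,\le\,\frac{\sqrt{\pi s/2}}{\sigma}\,.
\end{equation}
Since $\pi s/2\le\sqrt k$, this proves~\eqref{eq:kolmogorov}.

We next show that the curvature of $V$ improves on Gr\"unbaum's inequality for $Y$. Let $S(y)=\Prb(Y>y)$ and $R=-\log S$. Then $R'(y)=f(y)/S(y)=\Exp(V'(Y)\mid Y>y)$, and so
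\[
R''(y)=\frac{f(y)}{S(y)}\,\Exp\bigl(V'(Y)-V'(y)\mid Y>y\bigr)\,\ge\,\lambda\,\frac{f(y)\,\Exp((Y-y)_+)}{S(y)^2}\,\ge\,0\,,
\]
where $x_+=\max\{x,0\}$. Suppose that $y\ge\mu$. By unimodality and~\eqref{eq:sup}, we have $f\le ef(y)$ on $[y,\infty)$, and hence $S(y+u)\ge S(y)-ef(y)u$ for $u\ge0$. Integrating gives $\Exp((Y-y)_+)\ge S(y)^2/(2ef(y))$. Thus $R''\ge\lambda/(2e)$ on $[\mu,\infty)$, and
\[
R(y)\,\ge\,R(\mu)+R'(\mu)(y-\mu)+\frac{\lambda}{4e}(y-\mu)_+^2\qquad\text{for all }y\in\bbR\,.
\]
The variable $S(Y)$ is uniform on $[0,1]$, so $\Exp(R(Y))=1$. Therefore
\begin{equation}\label{eq:jensen}
1\,\ge\,R(\mu)+\frac{\lambda}{4e}\,\Exp\bigl((Y-\mu)_+^2\bigr)\,.
\end{equation}
In particular $S(\mu)\ge1/e$. By~\eqref{eq:sup}, it follows that $S(\mu+u)\ge1/e-u/\sigma$ for $u\ge0$, and so
\[
\Exp\bigl((Y-\mu)_+^2\bigr)\,\ge\,\int_0^{\sigma/e}2u\Bigl(\frac1e-\frac u\sigma\Bigr)\,du=\frac{\sigma^2}{3e^3}\,.
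\]
Substituting this into~\eqref{eq:jensen} yields
\[
S(\mu)\,\ge\,\frac1e\exp\Bigl(\frac{\lambda\sigma^2}{12e^4}\Bigr)\,\ge\,\frac1e+\frac{\sigma^2}{48e^5k}\,\ge\,\frac1e+\frac{\sigma^2}{8000\,k}\,.
\]
Together with~\eqref{eq:kolmogorov}, this proves~\eqref{eq:grunbaum}. The first numbered assertion follows from $1/e-1/\sqrt{72}>1/4$. The second holds because $\sigma^2\ge400k^{5/6}$ is equivalent to $\sigma^3\ge8000k^{5/4}$.

It remains to show that $1/e$ is best possible. Let $k$ be large and even, and put $r=\lfloor k^{11/20}\rfloor$ and $\ell=k/(8r)$. Consider the $k$-element subsets of $[2k]$ that have at most $k/2-r$ elements outside $[k]$. They are the bases of a truncated partition matroid. Give weight $1$ to the elements of $[k]$, and weight $0$ to the others. Then $p_j=\Prb(W=j)$ is proportional to $\binom kj^2$ for $k/2+r\le j\le k$, and the ratios
\[
\frac{p_{j+1}}{p_j}=\Bigl(\frac{k-j}{j+1}\Bigr)^2
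\]
decrease in $j$. Since $\ell=o(r)$ and $r=o(k)$, their logarithms equal $-(1+o(1))/\ell$, uniformly for $j-k/2-r=O(\ell)$. Hence $(W-k/2-r)/\ell$ converges to a standard exponential variable, in distribution and with all moments. It follows that $\sigma^2=(1+o(1))k^{9/10}/64$, which eventually exceeds $400k^{5/6}$, while $\Prb(W>\Exp(W))\to1/e$. This finishes the proof of Theorem~\ref{thm:grunbaum}.

\section{Some applications}\label{sec:applications}

We begin with random subsets of $[n]$, where $n\ge2$, whose size need not be fixed. Following~\cite[Section~4.5]{BH}, we say that $X\in\{0,1\}^n$ has a \emph{Lorentzian law} if $(X,\,n-|X|)$ is Lorentzian of rank $n$. It is shown there that this covers the uniform distributions on the bases and on the independent sets of a matroid, and every strongly Rayleigh measure. For such laws the rank disappears from the bounds.

\begin{corollary}\label{cor:subsets}
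Let $X\in\{0,1\}^n$ have a Lorentzian law, let $w\in\bbR^n$, and suppose that $\sigma^2=\Var(W)>0$. Write $\|w\|_4=(\sum_iw_i^4)^{1/4}$. Then $W+\sqrt2\,\|w\|_4Z$ is log-concave, and
\[
\Prb\bigl(W>\Exp(W)\bigr)\,\ge\,\frac1e-\frac{2\|w\|_4}{\sigma}\,,\qquad\sup_{x\in\bbR}\Prb\bigl(|W-x|\le\|w\|_4\bigr)\,\le\,\frac{5\|w\|_4}{\sigma}\,.
\]
\end{corollary}

\begin{proof}
By scaling, we may assume that $\max_i|w_i|=1$. Give weight zero to the coordinate $n-|X|$. The matrix $(w_i^2w_j^2)$ has largest eigenvalue $\|w\|_4^4\ge1$, so Theorem~\ref{thm:prekopa}(ii) applies with $s=2\|w\|_4^2$. The density $f$ of $W+\sqrt s\,Z$ is thus log-concave, and $f\le1/\sigma$. The first inequality follows from Gr\"unbaum's inequality and the computation~\eqref{eq:unsmooth}, since $\sqrt\pi<2$. For the second,
\[
\Prb\bigl(|W-x|\le\|w\|_4\bigr)\,\le\,e^{1/4}\,\Exp\bigl(e^{-(W-x)^2/2s}\bigr)=e^{1/4}\sqrt{2\pi s}\,f(x)\,\le\,\frac{5\|w\|_4}{\sigma}\,.\qedhere
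\]
\end{proof}

Our second application is a Brunn--Minkowski inequality for $W$ itself. The margin grows only like $\sqrt{\log d}$ with the number of statistics.

\begin{corollary}\label{cor:BM}
Let $X$ be Lorentzian of rank $k\ge2$, and let the weights lie in the unit ball of $\bbR^d$. For $0<\delta<1$, put $\rho=4k^{1/4}\sqrt{\log(2d/\delta)}$. Then, for all non-empty compact sets $A,B\subset\bbR^d$ and all $0<\lambda<1$,
\[
\Prb\bigl(W\in\lambda A+(1-\lambda)B+[-\rho,\rho]^d\bigr)\,\ge\,\Prb(W\in A)^{\lambda}\,\Prb(W\in B)^{1-\lambda}-2\delta\,.
\]
\end{corollary}

\begin{proof}
Put $s=2\sqrt k$, $Y=W+\sqrt s\,Z$ and $Q=[-\rho/2,\rho/2]^d$. A union bound gives $\Prb(\sqrt s\,Z\notin Q)\le\delta$. Hence $\Prb(Y\in A+Q)\ge(1-\delta)\Prb(W\in A)$, and likewise for $B$. By Theorem~\ref{thm:prekopa} and the Pr\'ekopa--Leindler inequality,
\[
\Prb\bigl(Y\in\lambda A+(1-\lambda)B+Q\bigr)\,\ge\,(1-\delta)\,\Prb(W\in A)^\lambda\,\Prb(W\in B)^{1-\lambda}\,.
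\]
The left-hand side is at most $\Prb(W\in\lambda A+(1-\lambda)B+2Q)+\delta$.
\end{proof}

Finally, a different kernel in Lemma~\ref{lem:variance} gives a rounding statement as a by-product. For signings of vectors, which correspond to partition matroids with parts of size two, the conclusion is known: it is due to Harshaw, S\"avje, Spielman and Zhang~\cite{HSSZ}. The approach to that case through an Ising model and Lorentzian matrices is due to Guo, Spielman and Zhang~\cite{GSZ}.

\begin{corollary}\label{cor:rounding}
Let $p$ lie in the base polytope of a matroid of rank $k\ge2$ on $[n]$, and let $w_1,\dots,w_n\in\bbR^d$ have norm at most one. There is a random basis $B$ such that $\Prb(i\in B)=p_i$ for all $i$, and
\[
\Exp\exp\Bigl\langle y\,,\,\sum_{i\in B}w_i-\sum_{i\in[n]}p_iw_i\Bigr\rangle\,\le\,e^{\|y\|^2/2}\qquad\text{for all }y\in\bbR^d\,.
\]
\end{corollary}

\begin{proof}
By compactness, we may assume that $p$ lies in the relative interior of the polytope and that $\|w_i\|<1$ for all $i$. Let $X$ be the indicator of a uniformly random basis. Given a unit vector $v$ and $0<\veps<1$, put $w_a=0$, $w_b=\veps v$ and $K_{ij}=-\log(1-\ip{w_i}{w_j})$. If $\sum_{i\in I}x_i=0$, then
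\[
\sum_{i,j\in I}H_{ij}x_ix_j=-\Bigl\|\sum_{i\in I}x_iw_i\Bigr\|^2\,\le\,0\,,
\]
so~\eqref{eq:hypothesis} holds. Here $U=\veps\ip vW+O(\veps^2)$ and $e^{K_{bb}}-1=\veps^2/(1-\veps^2)$. Letting $\veps\to0$ in Lemma~\ref{lem:variance} gives $\Var_{\nu_\theta}(\ip vW)\le1$ for every $\theta$ and every unit vector $v$.

The means of the exponential family $(\nu_\theta)$ fill the relative interior of the base polytope, so we may choose $\theta$ with $\Exp_{\nu_\theta}(X)=p$. The Hessian of $y\mapsto\log\Exp_{\nu_\theta}(e^{\ip yW})$ is the covariance matrix of $W$ under another member of the family, and is therefore at most $I_d$. Taylor's formula at $y=0$ gives the stated bound for a basis drawn from $\nu_\theta$.
\end{proof}

\end{document}
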